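# Exact Verification of Persistence Queries: Contour Trees and an Undecidability Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability limits how far a topological descriptor can move when its input is perturbed. It does not say which descriptors a perturbation of the given input can reach. We study this question for piecewise-linear scalar fields on a fixed compact connected manifold of dimension at least two, where births and deaths both vary.

We prove an exact image theorem for contour trees. If the manifold has first Betti number zero and is not the 2-disc, every open sup-norm ball maps onto the open ball of the same radius in the universal distance on contour trees. On all remaining manifolds, no metric on Reeb graphs has this property. We then prove that nothing coarser works. A descriptor that retains degree-zero sublevel and superlevel persistence, and whose certificates are sharp up to any uniform modulus, must determine the contour tree.

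Finally, we show that exact verification cannot extend to all degrees. On $S^n$, $n\ge4$, the distance from a field to the fields with a prescribed barcode is computable in degrees $0$ and $n-1$, and in no degree between them. In those intermediate degrees optimal topological simplification is undecidable, and no algorithm approximates flip radii within any constant factor.

## 1 Introduction

A stability theorem certifies that an answer survives small perturbations. It gives no counterexample at the certified radius, and so no indication of how much robustness went uncertified. TopoNeSy (Anonymous, 2026) closes this gap for the ordered cycle lifetimes of an edge-weighted graph in which all cycles die together. There, input balls map exactly onto feature balls.

We ask what an *exact verification space* for persistent homology must be once births and deaths are both free. The barcode is not one: two fields with the same barcode can have flip radii in an arbitrarily large ratio (Section 4). The field itself trivially is one. The problem is whether a finite descriptor lies between them, whether there is a smallest one, and in which homological degrees the resulting radii can be computed.

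Our contributions are:

- an exact image and input-distance identity for contour trees, valid at every field and for every target, with a classification of the manifolds on which it holds;
- a minimality theorem, which identifies the contour tree as the coarsest exact refinement of degree-zero sublevel and superlevel persistence, and the universal distance as the smallest metric that such a refinement can carry;
- a decidability dichotomy by homological degree on spheres of dimension at least four.

## 2 Exact image, minimality, and decidability

Fix a compact connected piecewise-linear (PL) manifold $M$ of dimension $n\ge2$, possibly with boundary. Let $\mathcal X$ be the space of PL functions on $M$ with the sup norm. A perturbed field may use a finer triangulation than the nominal one. Polyhedra are compact, maps between them are PL, and homology has coefficients in $\mathbb F=\mathbb F_2$ unless others are shown.

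Write $\mathrm{Dgm}_k(f)$ for the degree-$k$ sublevel barcode, with bars $[b,c)$. The *two-sided barcode* is
$$\mathrm{Bar}(f)=\big(\mathrm{Dgm}_0(f),\mathrm{Dgm}_0(-f)\big).$$
On $S^n$, Alexander duality makes this equivalent to the barcodes in degrees $0$, $n-1$ and $n$. On $S^2$ it is all of sublevel persistent homology.

A *descriptor* is any map $\Phi$ defined on $\mathcal X$. We write $f\sim f'$ when $\Phi(f)=\Phi(f')$. A Boolean query $q$ of the descriptor has flip radius
$$r_q^\star(f)=\inf\{\|g-f\|_\infty: q(\Phi(g))\ne q(\Phi(f))\}.$$

**Definition 1 (Exact and tight descriptors).** *A descriptor is* exact *for a metric $d_\Phi$ on its image if, for every $f$ and every $z$ in that image,*
$$\inf_{\Phi(g)=z}\|g-f\|_\infty=d_\Phi(\Phi(f),z).\tag{1}$$
*It is* tight *if for every $\eta>0$ there is $\delta>0$ such that*
$$f\sim f',\quad\|g-f\|_\infty<\delta\quad\Longrightarrow\quad\|g'-f'\|_\infty<\eta\ \text{ for some }g'\sim g.$$

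Tightness is much weaker than exactness and refers to no metric on descriptors. It holds, for example, whenever the two sides of (1) agree up to constant factors. If it fails for some $\eta$, then for every $\delta$ there are $f\sim f'$ and a query with $r_q^\star(f)<\delta$ and $r_q^\star(f')\ge\eta$. A sound verifier that sees only $\Phi(f')$ must then report a radius below $\delta$.

### 2.1 Exact input-to-tree reduction

A map is *monotone* if it is onto and has connected point preimages. Every PL function on a connected polyhedron factors as $f=h_f\circ p_f$, where $p_f$ is monotone onto a finite graph $T_f$ and the height $h_f$ is constant on no arc. The pair $(T_f,h_f)$ is the *Reeb graph*. Its points are the *contours* of $f$, meaning the components of level sets. We identify Reeb graphs up to height-preserving homeomorphism.

A *contour tree* is a Reeb graph that is a tree. This is automatic when the domain has first Betti number zero. The contour tree determines $\mathrm{Bar}(f)$.

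The *universal distance* of Bauer, Landi & Mémoli (2021) is
$$d(S,T)=\inf\|h_S\circ p-h_T\circ p'\|_\infty,$$
where the infimum runs over all polyhedra $X$ and monotone maps $p:X\to S$, $p':X\to T$. It is a metric. In particular, it dominates the interleaving distance, which vanishes only between isomorphic Reeb graphs (de Silva et al., 2016).

Call $M$ *admissible* if $H_1(M;\mathbb Q)=0$ and $M$ is not the 2-disc. Examples are spheres of dimension at least two and cubes of dimension at least three.

**Theorem 1 (Exact tree image and input distance).** *Let $M$ be admissible. For every $f\in\mathcal X$ and every contour tree $T$,*
$$\inf_{g\in\mathcal X:\ T_g=T}\|g-f\|_\infty=d(T_f,T).$$
*Equivalently, for every $\epsilon>0$,*
$$\{T_g:\|g-f\|_\infty<\epsilon\}=\{\text{contour trees }T:d(T_f,T)<\epsilon\}.$$

**Construction and proof sketch.** The definition of $d$ supplies two functions on an auxiliary space, which can be taken acyclic. Linear interpolation between them gives a path of trees in which subtrees collapse and reopen finitely often. On $M$ we follow a collapse by reparametrizing values. We follow a reopening by cutting a thin slab along connected hypersurfaces, at arbitrarily small cost. Appendix A has the full proof. □

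Grouping perturbations by their contour trees gives the verification statement.

**Corollary 1 (Exact radius).** *On an admissible manifold, every query $q$ of the contour tree, and hence every query of the two-sided barcode, satisfies*
$$r_q^\star(f)=\inf\{d(T_f,T):q(T)\ne q(T_f)\}.$$

The exact radius therefore depends on neither the geometry of the field nor the dimension or topology of its admissible domain. The hypothesis on $M$ cannot be weakened.

**Proposition 1 (Admissibility is necessary).** *If $M$ is not admissible, the Reeb graph is not a tight descriptor. In particular, it is not exact for any metric.*

### 2.2 The information an exact descriptor must retain

**Theorem 2 (Minimality of the contour tree).** *Let $M$ be admissible, and let $\Phi$ be a tight descriptor that determines the two-sided barcode. Then $\Phi$ determines the contour tree. If $\Phi$ is exact, then moreover*
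$$d(T_f,T_g)\le d_\Phi(\Phi(f),\Phi(g))\qquad(f,g\in\mathcal X).$$

**Proof sketch.** Suppose $f\sim f'$. By tightness, any deformation of $f$ can be followed in small steps from $f'$ with identical barcodes. Deepening one basin until the elder rule would switch its bar reveals which component it merges into. This recovers the join tree, and dually the split tree. Marking one hill with a tiny peak and then flattening that hill reveals which basins touch it. These incidences determine the contour tree. Appendix B has the full proof. □

**The metric contribution.** The distance $d$ was introduced as the *largest* stable distance on Reeb graphs. Theorems 1 and 2 show that it is also the *smallest* distance for which a refinement of the two-sided barcode is exact. This second characterization does not presuppose contour trees: both the trees and their metric are forced by the barcode and equation (1).

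### 2.3 Verification in the intermediate degrees

For a finite barcode $D$, put
$$\rho_k(f,D)=\inf\{\|g-f\|_\infty:\mathrm{Dgm}_k(g)=D\}.$$
Thus $\rho_k(f,\varnothing)$ is the optimal cost of simplifying away all degree-$k$ features. Let $q_\theta$ ask whether some degree-$k$ bar contains $\theta$. Algorithms receive rational triangulations, vertex values and bar endpoints.

**Theorem 3 (Decidability by degree).** *Fix $n$ and $k$, and let $M=S^n$.*

*(a) If $n\ge2$ and $k\in\{0,n-1\}$, then $\rho_k(f,D)$ is computable to any prescribed accuracy.*

*(b) If $n\ge4$ and $1\le k\le n-2$, no algorithm distinguishes*
$$\rho_k(f,\varnothing)\le\tfrac12\quad\text{from}\quad\rho_k(f,\varnothing)\ge1.$$
*For each fixed $\theta\in(0,\frac12)$, no algorithm distinguishes*
$$r^\star_{q_\theta}(f)\le\theta\quad\text{from}\quad r^\star_{q_\theta}(f)\ge1-\theta.$$
*Both statements hold for fields with values in $[-1,1]$.*

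**Proof sketch.** For (a), Theorem 1 reduces the problem to trees, and the target tree can be pruned to bounded size. For (b), we encode a group word $w$ by a sphere $K$ inside a region $L$. A small perturbation can remove the relevant homology only if some polyhedron between $K$ and $L$ has none. If $w=1$, a ball does this. If $w\ne1$, a dimension count in a covering space excludes every polyhedron. The count needs a suitable solvable group, and Kharlampovich's group with unsolvable word problem supplies one. Appendix C has the full proof. □

Each barcode here is computable in polynomial time, and $q_\theta$ is a single Betti-number test. The undecidability comes entirely from the realizability of targets.

## 3 Related work and positioning

**Stability and certification.** Barcode stability is due to Cohen-Steiner et al. (2007). Agerberg et al. (2025) combine stable vectorizations with Lipschitz networks to certify lower bounds on robustness. The exact-image formulation, and the passage from it to flip radii, are taken from TopoNeSy. Its inputs are edge weights on a fixed graph, so its theorem and ours concern different domains. Exactness is the open-ball form of the submetry property. Tightness is a fiberwise version of the uniform quotient property of Bates et al. (1999).

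**Converses to stability.** Universality theorems realize the distance between two descriptors by choosing both functions, and usually their domain (d'Amico et al., 2010; Lesnick, 2015; Bauer, Landi & Mémoli, 2021). Theorem 1 prescribes the domain and one of the functions. Its closest precedent is the theorem of Di Fabio & Landi (2016) that, for simple Morse functions on closed orientable surfaces, their edit distance equals the natural pseudodistance. Theorem 1 allows degenerate fields and all dimensions $n\ge2$, with one metric for all admissible manifolds.

The interpolation step in our proof is that of Bauer, Landi & Mémoli (2021). We add the lift of that path to the given field. Realization of Reeb graphs without distance control is studied by Masumoto & Saeki (2011) and Michalak (2021). Bauer, Bjerkevik & Fluhr (2021) identify $d$ on contour trees with the functional contortion distance, which can therefore replace $d$ in Corollary 1.

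**Inverse persistence.** Curry (2018) and Leygonie & Tillmann (2022) describe fibers of persistence maps. Carrière & Oudot (2017) and Beers & Grindstaff (2025) compare barcode distances with Reeb-graph and merge-tree distances, locally and along paths. Those comparisons start from a chosen descriptor, whereas Theorem 2 ranges over all descriptors. Its proof uses the pairing switches familiar from vineyards (Cohen-Steiner et al., 2006), and the idea of assembling a contour tree from join and split trees (Carr et al., 2003).

**Simplification and undecidability.** Bauer, Lange & Wardetzky (2012) attain the stability bound for removing short bars on surfaces. Attali et al. (2015) prove that homological simplification is NP-hard in $\mathbb R^3$, and we use their formulation by an intermediate complex. Franek & Krčál (2015) prove undecidability for robust zeros of vector-valued maps. Theorem 3 concerns scalar fields on one fixed sphere. Its algebraic lemma adapts the lifting argument of Strebel (1974) and the rank inequality of Cochran, Orr & Teichner (2003).

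## 4 Analytic examples

**The barcode loses an unbounded factor.** Let $0<\delta<\frac12$. Consider trees with minima $-10,0,\delta$, joins at heights $5$ and $10$, and one maximum at $11$. In $S$, the minimum $\delta$ joins $-10$ at height $5$. In $S'$, it joins $0$ at height $5$. Both have the same two-sided barcode, with finite bars $[0,10)$ and $[\delta,5)$.

Let $q$ detect the barcode obtained by replacing these with $[\delta,10)$ and $[0,5)$. At a field with tree $S$, the flip radius is at most $\delta$: exchange two leaf heights.

At a field with tree $S'$, the flip radius is at least $\frac12$. Indeed, apply Lemma 3 below at levels $\frac52$ and $\frac{15}2$. A closer field with the target barcode would have its join at height $5$ inside the component with minimum $\delta$. The bar dying there could then not be born at $0$.

**Both merge trees together are insufficient.** Start with a minimum at $0$ that splits at height $1$ into peaks of heights $4$ and $5$. At height $3$, attach a downward branch ending at $2$ to one of the two peaks. The two choices have the same join tree and the same split tree, but different contour trees. By Theorem 2, the pair of merge trees is not tight.

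## 5 Discussion and limitations

The counterexample fields may require subdivision. On a fixed voxel grid, Corollary 1 remains a sound lower bound but need not be exact. We claim neither attainment of the infimum in Theorem 1 nor a polynomial bound on witness size or running time.

Theorem 2 concerns descriptors that are tight for all of their own queries. A single classifier may need less information. Theorem 3(b) is proved over $\mathbb F_2$ and does not address degree one on $S^3$.

## Appendix roadmap

Appendix A proves Theorem 1 and Proposition 1. Appendix B proves Theorem 2, and Appendix C proves Theorem 3. General position, collars and regular neighborhoods are used as in Rourke & Sanderson (1972).

We also use three standard facts about monotone maps. They compose, preimages of connected sets are connected, and a monotone map onto a graph is surjective on first homology. In particular, precomposing a function with a monotone map preserves its Reeb graph.

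## A Exact tree image

### A.1 Unfolding a contour

**Lemma 1 (Any tree on a connected piece).** *Let $W$ be a compact connected $n$-manifold, $n\ge2$. Let $C_1,\dots,C_m$ be disjoint compact connected $(n-1)$-submanifolds of $\partial W$, each a circle if $n=2$. For any finite tree $A$ and vertices $u_1,\dots,u_m$, not necessarily distinct, there is a monotone map $W\to A$ sending each $C_i$ to $u_i$.*

*Proof.* Induct on the number of edges. If there are none, use the constant map. Otherwise delete an open edge, leaving trees $A_0,A_1$.

We first split $W=W_0\cup W_1$ along a connected, properly embedded, bicollared hypersurface $F$, so that $C_i\subset W_a\setminus F$ when $u_i\in A_a$. Whenever $F$ is connected, both sides are connected, because $W$ is.

Start with $W_0$ a small interior ball. For each $i$ with $u_i\in A_0$, take a thin regular neighborhood of $C_i$ in $W_1$. Its frontier is a copy of $C_i$, so the rest of $W_1$ is connected. Join this frontier to $F$ by an arc through the interior of that remainder. Transfer the neighborhood and a tube about the arc to $W_0$.

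This replaces $F$ by the connected sum $F\#C_i$. The result is connected, since the summands are either circles or connected manifolds of dimension at least two.

Now map a bicollar $F\times[0,1]$ onto the deleted edge by projection. Apply induction to the two remaining pieces, each with its copy of $F$ assigned to the corresponding endpoint of the edge. The three maps glue to a monotone map. □

**Lemma 2 (Approximate lifting).** *Let $M$ be admissible, and let $p:M\to S$ and $\pi:T\to S$ be monotone, with $S,T$ finite trees. For continuous $h:S\to\mathbb R$ and $\eta>0$, there is a monotone $p':M\to T$ with $\|h\pi p'-hp\|_\infty<\eta$.*

*Proof.* Triangulate so that $p$ and $\pi$ are simplicial. Over each open edge of $S$, the map $p$ is PL equivalent to a product projection, and $\pi$ is a homeomorphism. Choose disjoint closed star-shaped neighborhoods $U$ of the vertices, on each of which $h$ varies by less than $\eta$. Outside their preimages set $p'=\pi^{-1}p$.

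Fix such a $U$, with frontier points $u_i$. Then $W=p^{-1}(U)$ is a connected $n$-manifold, and the $C_i=p^{-1}(u_i)$ are disjoint connected hypersurfaces in $\partial W$. An admissible surface is closed, so these are circles when $n=2$.

Lemma 1 gives a monotone map $W\to\pi^{-1}(U)$ sending $C_i$ to $\pi^{-1}(u_i)$. These maps complete $p'$ to a monotone map. On $W$, both $\pi p'$ and $p$ take values in $U$, which gives the estimate. □

### A.2 Full proof of Theorem 1

The inequality $\|g-f\|_\infty\ge d(T_f,T_g)$ follows from the definition of $d$. For the converse, take monotone maps $p:X\to T_f$ and $p':X\to T$, and put $\Delta=\|h_fp-h_Tp'\|_\infty$.

**An acyclic auxiliary space.** Let $Y$ be the image of $(p,p')$ in $T_f\times T$. Its fiber over $x\in T_f$ is $p'(p^{-1}(x))$, a nonempty subtree, and symmetrically over $T$. Both projections are therefore monotone. The Vietoris–Begle theorem gives $H_1(Y;\mathbb Q)=0$, so every PL function on $Y$ has a tree as its Reeb graph.

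Pull the two heights back to functions $F_0,F_1$ on $Y$, linear on the simplices of one triangulation. Put $F_t=(1-t)F_0+tF_1$.

**Finitely many reparametrizations.** Choose $0=t_0<\dots<t_N=1$ so that the weak order of the vertex values is constant on each $(t_i,t_{i+1})$. Fix $s$ in such an interval. By continuity, $F_s(v)\le F_s(w)$ implies the same inequality at both endpoints. Hence there are nondecreasing maps $\varphi,\varphi'$ on the range of $F_s$, linear between consecutive vertex values, with
$$\varphi F_s(v)=F_{t_i}(v),\qquad\varphi'F_s(v)=F_{t_{i+1}}(v)$$
at every vertex $v$. They satisfy $\|\varphi-\varphi'\|_\infty\le(t_{i+1}-t_i)\Delta$.

On each closed simplex, $\varphi F_s$ and $F_{t_i}$ have convex level sets and the same range. The Reeb graph of such a function is obtained by gluing these range intervals along face inclusions. The two functions therefore have the same contour tree. The same holds for $\varphi'F_s$ and $F_{t_{i+1}}$.

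**Lifting the path.** Set $g_0=f$, and suppose that $g_i\in\mathcal X$ has the contour tree of $F_{t_i}$. Let $(A,h)$ be the contour tree of $F_s$. Then $\varphi h$ has contour tree $T_{g_i}$, so $\varphi h=h_{g_i}\pi$ for a monotone $\pi:A\to T_{g_i}$.

Lemma 2 supplies a monotone $p_i:M\to A$ with $\|\varphi hp_i-g_i\|_\infty<\eta$. Put $g_{i+1}=\varphi'hp_i$. This field has the contour tree of $F_{t_{i+1}}$, and
$$\|g_{i+1}-g_i\|_\infty<(t_{i+1}-t_i)\Delta+\eta.$$
Thus $T_{g_N}=T$ and $\|g_N-f\|_\infty<\Delta+N\eta$. The number $N$ does not depend on $\eta$. Let $\eta\to0$, then take the infimum over $X,p,p'$. □

### A.3 Proof of Proposition 1

**Positive first Betti number.** A nonzero class in $H^1(M;\mathbb Z)$ supplies a connected, properly embedded, nonseparating hypersurface $F$ with a bicollar $F\times[-1,1]$. Let $f$ be zero outside two disjoint interior balls that miss the bicollar, and conical on them with central values $-1$ and $1$. Let $f'$ be conical on one interior ball $B$, with central value $-1$, and equal to $1$ elsewhere. Both Reeb graphs are the interval $[-1,1]$.

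For $0<\delta<\frac12$, add $\delta(1-|s|)$ to $f$ on the bicollar, where $s$ is the collar coordinate. The new Reeb graph has a loop with heights in $[0,\delta]$.

Suppose $g'$ has this Reeb graph and $\|g'-f'\|_\infty<\frac12$. Collapse the complement of an open arc of the loop. The resulting map $M\to S^1$ is surjective on first homology. It is also constant outside $\operatorname{int}B$, so it factors through $S^n$. This is impossible for $n\ge2$.

**The disc.** On $[-1,1]^2$, take four small corner triangles inside $\{|x|>\frac12\}$. Let $f$ vanish outside them and decrease linearly on them to corner values $-1,-2$ on the left and $-3,-4$ on the right. Define $f'$ likewise, with $-1,-2$ at opposite corners. Their contour trees agree.

For $0<\delta<\frac14$, put $g=f-\delta|x|$. The set $\{g<-\frac12\}$ has four components, with minima $-i-\delta$ for $i=1,\dots,4$. In $\{g<-\delta/2\}$ they are joined in the pairs $\{1,2\}$ and $\{3,4\}$.

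Suppose $T_{g'}=T_g$ and $\|g'-f'\|_\infty<\frac14$. The four components of $\{g'<-\frac12\}$ lie one in each triangle. The component with minimum $-i-\delta$ contains the corner where $f'=-i$. Then $\{g'<-\delta/2\}$ contains disjoint paths joining both pairs of opposite corners, which is impossible.

In both cases $\delta$ is arbitrarily small, so tightness fails. □

## B Minimality of the contour tree

Throughout this appendix, $M$ is admissible and $\Phi$ satisfies the hypotheses of Theorem 2.

### B.1 Level graphs and their transport

A *node* of a contour tree is a point that does not have exactly one upward and one downward branch. Node heights are *critical values*, and other values are *regular*. A point with no downward branch starts a bar of $\mathrm{Dgm}_0(f)$, and a point with $a\ge2$ downward branches ends $a-1$ bars. The dual statements hold for $-f$. So the critical values are exactly the finite endpoints in $\mathrm{Bar}(f)$, with signs reversed for $-f$.

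Call $f$ *generic* if these endpoints, listed with multiplicity, are distinct. Generic fields are dense. To see this, resolve each node into a short tree of leaves, binary joins and binary splits at distinct heights, and apply Theorem 1.

At a regular level $t$, a *basin* is a component of $\{f<t\}$ and a *hill* is a component of $\{f>t\}$. The *weight* of a basin is its minimum, and that of a hill is its maximum. By the elder rule, the basin weights are the births of the bars containing $t$, and dually for hills. The weights are thus determined by $\mathrm{Bar}(f)$.

The *level graph* $\Gamma_t(f)$ has the basins and hills as vertices. Each contour at level $t$ gives an edge between the basin and hill it borders. This graph is a contraction of $T_f$, so it is a tree.

**Lemma 3 (Transport).** *Suppose $\|f-g\|_\infty<\eta$ and neither field has a critical value in $[t-3\eta,t+3\eta]$. There is an isomorphism $\Gamma_t(f)\to\Gamma_t(g)$, taking basins to basins and hills to hills, that changes each weight by less than $\eta$. At different such levels, these isomorphisms respect inclusions of basins and of hills.*

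*Proof.* In the chain
$$\{g<t-2\eta\}\subset\{f<t-\eta\}\subset\{g<t\}\subset\{f<t+\eta\},$$
both two-step inclusions are bijective on components. Hence so is the middle inclusion. Send a basin $\alpha$ to the basin $\alpha'$ of $g$ containing $\alpha\cap\{f<t-\eta\}$. This rule is bijective and respects inclusions.

The basin $\alpha'$ contains a minimizer of $f$ on $\alpha$. It also lies in the component of $\{f<t+\eta\}$ containing $\alpha$, which has the same minimum. This gives the weight bound. Treat hills dually.

If $\alpha$ and a hill $\beta$ are adjacent, one component of $\{|f-t|\le2\eta\}$ meets both $\alpha'$ and $\beta'$. It lies in a component of $\{|g-t|<3\eta\}$. That component is the preimage of a node-free arc of $T_g$, so $\alpha'$ and $\beta'$ are adjacent. An edge-preserving vertex bijection between finite trees is an isomorphism. □

Along a path of fields, call a basin weight at level $t$ *steady* if it remains constant and all other basin weights at that level stay uniformly away from it. Use the same term for hills.

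**Lemma 4 (Following a path).** *Let $f\sim f'$. Take a continuous path in $\mathcal X$ from $f$ to $g$ whose critical values stay uniformly away from finitely many chosen levels. There are $g'\sim g$ and isomorphisms $\Gamma_t(f')\to\Gamma_t(g')$ at those levels that respect inclusions and preserve any specified finite set of steady weights.*

*Proof.* Choose $\eta$ below one third of all the gaps in the hypotheses, and take $\delta$ from tightness. Sample the path at fields $f=f_0,\dots,f_N=g$ with steps smaller than $\delta$. Tightness successively gives $f'_i\sim f_i$, starting from $f'_0=f'$, with steps smaller than $\eta$.

Each $f'_i$ has the same critical values and weights as $f_i$. Compose the isomorphisms of Lemma 3. A steady weight cannot change, because no other available weight is within $\eta$ of it. □

### B.2 Full proof of Theorem 2

Steps 1–3 concern generic fields $f\sim f'$. At any regular level, their basins and hills are matched by weight.

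**Step 1: the join and split trees agree.** The join tree $J_f$ consists of the components of the sets $\{f\le a\}$, for $a\le\max f$. It is obtained by attaching each finite bar, at its death, to the older *parent* bar into which it merges. We show that $f$ and $f'$ have the same parents.

Fix a finite bar $[b,c)$ of $\mathrm{Dgm}_0(f)$. Choose $t<c<u$ so that $c$ is the only critical value in $[t,u]$. Exactly one basin of $f$ at level $u$ contains two basins at level $t$. Their weights are $b$ and the parent's birth $a<b$. Define $a'<b$ in the same way for $f'$.

Suppose $a<a'$, and choose $b^*\in(a,a')$. On the level-$t$ basin of weight $b$, replace $f$ by $t+\lambda(f-t)$. Increase $\lambda$ from $1$ until the minimum is $b^*$, and call the resulting field $g$. No critical value approaches $t$ or $u$. Since $b^*>a$, all basin weights at level $u$ are steady.

Lemma 4 gives $g'\sim g$ in which the level-$u$ basin containing two level-$t$ basins has weight $a'$. The unique bar of $\mathrm{Dgm}_0(g')$ containing $t$ but not $u$ is therefore born at or above $a'$. For $g$, that bar is born at $b^*<a'$. This contradicts $\mathrm{Bar}(g)=\mathrm{Bar}(g')$.

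Exchanging the fields excludes $a'<a$, so $J_f\cong J_{f'}$. The dual argument gives $J_{-f}\cong J_{-f'}$. In particular:

$(*)$ *For any generic equivalent pair, matching by weight respects inclusions of basins and of hills between regular levels.*

**Step 2: the level graphs agree.** Fix a regular level $t$ in the range of $f$. Let $\beta$ be a hill of $f$, and let $\beta'$ be the hill of $f'$ with the same weight. Write $A(\beta)$ for the set of weights of the basins adjacent to $\beta$. We claim that
$$|A(\beta')|\ge2\quad\Longrightarrow\quad A(\beta')\subseteq A(\beta).\tag{2}$$

Choose $t<t'<v<u$ with no critical value in $[t,u]$. We first mark $\beta$, so that it stays identifiable when its maximum passes the maxima of other hills. Attach to $T_f$, inside $\beta$, a tiny upward branch whose foot is just below $t'$ and whose top $a<v$ is just above $t'$.

By Theorem 1, a sufficiently short branch is realized by a generic field as close to $f$ as we wish. Tightness gives an equivalent field close to $f'$. The available weights at level $t$ have not changed, so Lemma 3 shows that neither weighted level graph at $t$ has changed. We may therefore replace $f,f'$ by this marked pair. By $(*)$, the level-$t'$ hill of weight $a$ in $f'$ lies in $\beta'$.

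On $\beta\cap\{f>v\}$, replace $f$ by $v+\lambda(f-v)$. Decrease $\lambda$ from $1$ to a positive value for which the resulting field $g$ is below $u$ on all of $\beta$. The moved critical values end at distinct points of $(v,u)$, so $g$ is generic. No critical value approaches $t$ or $t'$. The basin weights at $t$ and the hill weight $a$ at $t'$ are steady.

Lemma 4 gives $g'\sim g$ and a level-$t$ hill $\beta''$ of $g'$ that contains the mark and satisfies $A(\beta'')=A(\beta')$. By $(*)$ for $g\sim g'$, the weight of $\beta''$ equals $\max_\beta g<u$. Hence all basins adjacent to $\beta''$ lie in one basin of $g'$ at level $u$. By $(*)$ again, the level-$t$ basins of $g$ with weights in $A(\beta')$ lie in one basin at level $u$.

Every node of $T_g$ with height in $[t,u]$ lies in $\beta$. So distinct level-$t$ basins of $g$ can be joined below $u$ only if they are adjacent to $\beta$. This proves (2).

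Exchanging the fields shows that $A(\beta)=A(\beta')$ whenever either set has at least two elements. The dual argument does the same for the neighbors of a basin. In a tree with at least two edges, every edge has an endpoint of degree at least two. The one-edge case is immediate. Thus $\Gamma_t(f)=\Gamma_t(f')$ as weighted graphs.

**Step 3: the contour trees agree.** Send each contour to the sublevel and superlevel components containing it. This defines a continuous map $T_f\to J_f\times J_{-f}$. It is injective: if two distinct points had the same image, the unique arc between them would lie both weakly below and weakly above their common height. By compactness the map is an embedding.

Step 1 identifies the ambient products for $f$ and $f'$. Step 2 shows that the two images agree at regular heights. Such points are dense in both trees, so the images coincide and $T_f=T_{f'}$.

**Step 4: arbitrary fields.** Let $f\sim f'$ and $\eta>0$. Choose a generic $g$ within $\min(\delta,\eta)$ of $f$, with $\delta$ given by tightness. There is $g'\sim g$ within $\eta$ of $f'$, and it is generic because it has the same two-sided barcode. Then $T_g=T_{g'}$, so $d(T_f,T_{f'})<2\eta$. Since $\eta$ was arbitrary, $T_f=T_{f'}$.

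Finally, if $\Phi$ is exact, then for all $f,g$,
$$d_\Phi(\Phi(f),\Phi(g))=\inf_{g'\sim g}\|g'-f\|_\infty\ge d(T_f,T_g).\qquad\square$$

## C Decidability by degree

### C.1 Proof of Theorem 3(a)

Alexander duality identifies $\mathrm{Dgm}_{n-1}(g)$ with the reflected finite part of $\mathrm{Dgm}_0(-g)$. It suffices to treat degree zero, with the infinite bar either prescribed or free.

A degree-zero barcode is realized by a tree exactly when it has one infinite bar, born no later than the others. If $D$ is not realizable, return $+\infty$. Otherwise Theorem 1 gives $\rho=\inf_Td(S,T)$, where $S=T_f$ and $T$ ranges over trees with the required barcode. Any one such tree gives a computable upper bound $\epsilon_0$. We need only consider trees whose heights lie within $\epsilon_0$ of the range of $f$.

**A finite search for two given trees.** Subdivide $S$ and $T$ so that height is linear and varies by at most $\eta$ on each edge. Call a relation $R$ between their vertices *connected* if:

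- each $R(v)$ is the vertex set of a nonempty subtree;
- $R(v)\cap R(v')\ne\varnothing$ for adjacent $v,v'$;
- the same two conditions hold with the trees exchanged.

Let $d_\eta$ be the minimum of $\max_{(v,w)\in R}|h_S(v)-h_T(w)|$ over connected relations. Then
$$d\le d_\eta\le d+\eta.$$
For the first inequality, take the union of the cells of $S\times T$ whose corners all lie in $R$. Its fibers are nonempty subtrees, so both projections are monotone. For the second, take monotone maps $p,p'$ from a polyhedron $X$. Relate $v$ to $w$ when some $x$ has $p(x)$ within a closed half-edge of $v$ and $p'(x)$ within a closed half-edge of $w$. This relation is connected, and its cost exceeds that of $(p,p')$ by at most $\eta$.

**Bounding the target.** Take an optimal $R$. Choose one vertex from each $R(v)$, and one from $R(v)\cap R(v')$ for each edge $vv'$ of $S$. Let $T'$ be the subtree spanned by these vertices and all local minima of $T$. The restriction of $R$ to $T'$ is connected, so $d(S,T')\le d(S,T)+\eta$.

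The removed branches contain no local minimum, so they ascend away from $T'$. Removing them preserves $\mathrm{Dgm}_0$. The number of leaves of $T'$, and hence of its branch points, is bounded in terms of $|D|$ and the subdivision of $S$. Every other node is a birth or a death. This gives a computable bound on the number of nodes.

Choose a finite rational grid of mesh $\eta$ that covers the relevant heights and contains the finite endpoints of $D$. Round node heights down to this grid by a nondecreasing PL map $\varphi$ that fixes the grid. The contour tree of $\varphi h_{T'}$ is within $\eta$ of $T'$. It has the required barcode, no more nodes than $T'$, and all its nodes at grid heights.

There are finitely many such trees. Enumerate them and minimize $d_\eta$. The result lies in $[\rho,\rho+3\eta]$. □

### C.2 Three cited results and an algebraic obstruction

We use the following published theorems.

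1. **A solvable group.** There is a finitely presented group with unsolvable word problem whose commutator subgroup is an extension of one elementary abelian 2-group by another (Kharlampovich, 1981; Kharlampovich et al., 2017, Section 4).
2. **Embedding up to homotopy.** Every finite 2-complex is homotopy equivalent to a polyhedron in $\mathbb R^4$ (Stallings; see Dranishnikov & Repovš, 1993).
3. **Engulfing.** In a $c$-connected PL $n$-manifold without boundary, a $j$-dimensional polyhedron with null-homotopic inclusion lies in a PL $n$-ball, provided $j\le n-3$ and $2j\le n+c-2$ (see Hirsch & Zeeman, 1966).

Pass to a finite-index subgroup of the group in the first statement. This gives a finitely presented solvable group $G$ with unsolvable word problem and a normal, locally finite 2-subgroup $N$ such that $G/N\cong\mathbb Z^r$. Fix this $G$.

**Lemma 5 (Vanishing in the cover).** *Let $X$ be a finite complex with $H_j(X)=0$, and let $\widetilde X$ be a regular $G$-cover, not necessarily connected. Every $\mathbb F[G]$-linear map $u:H_j(\widetilde X)\to\mathbb F[G]$ is zero.*

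*Proof.* We first show that vectors $v_i\in\mathbb F[G]^m$ are independent over $\mathbb F[G]$ whenever their augmentations are independent over $\mathbb F$.

Their images over the commutative domain $\mathbb F[\mathbb Z^r]$ are independent, because a maximal minor has nonzero augmentation. View $\mathbb F[G]^m$ as a free $\mathbb F[N]$-module. As $g$ runs over coset representatives, the vectors $gv_i$ are then $\mathbb F$-independent modulo the augmentation ideal of $N$.

A relation among the $v_i$ is an $\mathbb F[N]$-relation among finitely many $gv_i$. All coefficients and coordinates involved lie in $\mathbb F[N_0]$ for a finite 2-group $N_0$. The augmentation ideal of this ring is nilpotent. A maximal square submatrix that is invertible modulo the ideal is therefore invertible, and the relation is trivial.

Now let $X$ have $m$ cells of dimension $j$. Choose a set $\mathcal A$ of $(j+1)$-cells whose boundaries form a basis of $\operatorname{im}\partial_{j+1}$. Choose a set $\mathcal B$ of $j$-cells whose boundaries form a basis of $\operatorname{im}\partial_j$. Since $H_j(X)=0$, we have $|\mathcal A|+|\mathcal B|=m$. Fix lifts of all cells. By the first part, the lifted boundaries in each family are $\mathbb F[G]$-independent.

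Suppose a cycle $z$ has $u[z]=a\ne0$, and put $s=|\operatorname{supp}a|$. Any finite $\Omega\subset G$ has a subset $\Omega_0$ of size at least $|\Omega|/s^2$ for which the elements $ga$, $g\in\Omega_0$, have disjoint supports. A maximal such subset will do. Consider the chains
$$g\,\partial\alpha\ \ (g\in\Omega,\alpha\in\mathcal A),\qquad g\beta\ \ (g\in\Omega,\beta\in\mathcal B),\qquad gz\ \ (g\in\Omega_0).$$
They are $\mathbb F$-independent. In a relation, applying $\partial$ eliminates the second family. Passing to homology and applying $u$ then eliminates the third. Independence of the $\partial\alpha$ eliminates the first.

All these chains are supported on $\Omega E$-translates of the $m$ lifted cells, for a finite $E\subset G$ that does not depend on $\Omega$. Hence
$$(m+s^{-2})\,|\Omega|\le m\,|\Omega E|.$$
Solvable groups are amenable, so Følner sets make $|\Omega E|/|\Omega|$ arbitrarily close to $1$. This is a contradiction. □

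### C.3 Encoding a word by a sphere

**Lemma 6 (Intermediate polyhedra).** *Let $n\ge4$ and $1\le j\le(n-1)/2$. There is a compact connected $n$-manifold $L\subset\mathbb R^n$ with $H_j(L)\ne0$, and an algorithm taking a word $w$ in the generators of $G$ to a PL $j$-sphere $K_w\subset\operatorname{int}L$, such that:*

*(i) if $w=1$, then $K_w$ lies in an $n$-ball in $\operatorname{int}L$;*

*(ii) if $w\ne1$, and the inclusion $K_w\to L$ extends continuously to a polyhedron $X\supset K_w$, then $H_j(X)\ne0$.*

*Proof.* The hypotheses give $n\ge j+3$. Choose a connected polyhedron $P\subset\mathbb R^n$ with fundamental group $G$. Join it by an arc to a disjoint standard annulus $\Sigma=S^j\times[0,1]$. Let $L$ be a regular neighborhood of the union, so that $L\simeq P\vee S^j$.

Choose an arc in $\operatorname{int}L$ from $(x,0)\in\Sigma$ to $(x,1)$ that, closed up by $\{x\}\times[0,1]$, represents $w$. By general position it is embedded and otherwise misses $\Sigma$. Thicken it to a band $D^j\times[0,1]$, attached so that its union $W$ with $\Sigma$ is orientable.

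Then $W$ is $S^1\times S^j$ with an open ball removed. Its spine $S^1\vee S^j$ maps to $P\vee S^j$ by $w$ on the circle and the identity on the sphere, up to homotopy. Set $K_w=\partial W$. The embedding and this homotopy can be given by finite rational data and checked, so exhaustive search finds them.

(i) Suppose $w=1$. If $j=1$, then $K_w$ represents the commutator of $w$ with the other circle of the spine. It is null-homotopic, and engulfing applies with $c=0$.

If $j\ge2$, then $n\ge5$. Let $U\subset\operatorname{int}L$ be a regular neighborhood of $W$, and hence of its spine. Push the spine circle out to an embedded circle in $\partial U$. Since $2+j<n$, a null-homotopy of this circle can be made to miss the spine, and then $\operatorname{int}U$. Since $n\ge5$, it can be made an embedded disc that meets $U$ only along its boundary.

Let $V\subset\operatorname{int}L$ be the interior of a regular neighborhood of the union of $U$ and this disc. Then $V\simeq S^j$. The sphere $K_w$ bounds the orientable manifold $W\subset V$, so it has degree zero and is null-homotopic in $V$. Engulfing applies with $c=1$.

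(ii) Take the $G$-cover of $L$ defined by $P\vee S^j\to P$. Up to equivariant homotopy equivalence, it is the universal cover of $P$ with a sphere attached at each lift of the base point. Collapsing that universal cover defines a module map $H_j(\widetilde L)\to\mathbb F[G]$.

In the infinite cyclic cover of $W$ that unwraps the spine circle, a lift of $\partial W$ is homologous to the sum of two consecutive lifts of $S^j$. A suitable lift of $K_w$ therefore maps to $1+w\in\mathbb F[G]$, which is nonzero when $w\ne1$.

Pull the cover back to $X$. The composite $H_j(\widetilde X)\to H_j(\widetilde L)\to\mathbb F[G]$ is nonzero, so Lemma 5 gives $H_j(X)\ne0$. □

### C.4 Full proof of Theorem 3(b)

Put $j=\min(k,n-1-k)$, and take $K=K_w\subset L\subset S^n$ from Lemma 6. Triangulate with $K$ and $L$ as subcomplexes and subdivide barycentrically twice. Define a simplexwise linear $f$ by the values $-1$ at vertices of $K$, $0$ at the other vertices of $L$, and $1$ at all remaining vertices.

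For $0\le\theta<1$, the sets $\{f\le\theta\}$ and $\{f<1\}$ deformation retract onto $L$. The set $\{f<-\theta\}$ deformation retracts onto $K$, and $\{f<0\}$ lies in a regular neighborhood of $K$ in $\operatorname{int}L$.

The input field is $f_w=f$ if $k=j$, and $f_w=-f$ otherwise. In both cases $q_\theta$ is true at $f_w$. In the first case this is because $H_j(L)\ne0$. In the second it follows from $H_j(K)\ne0$ by Alexander duality.

**The case $w=1$.** By Lemma 6(i) and uniqueness of regular neighborhoods, $\{f<0\}$ lies in a ball $B\subset\operatorname{int}L$. Let $\psi$ equal $-1$ on $B$, increase linearly to $1$ across an outer collar inside $L$, and equal $1$ beyond it. The values of $f$ lie in $[-1,0]$ on $B$, equal $0$ on the collar, and lie in $[0,1]$ beyond it.

Thus $\|f-\psi/2\|_\infty\le\frac12$. Every sublevel set of $\pm\psi/2$ is empty, a ball, or $S^n$, so
$$\rho_k(f_w,\varnothing)\le\tfrac12.$$
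For any $c>\theta$, the $\theta$-sublevel sets of both $f+c\psi$ and its negative are balls. Hence $r^\star_{q_\theta}(f_w)\le\theta$.

**The case $w\ne1$.** Let $0\le\theta<\frac12$ and $\|g-f_w\|_\infty<1-\theta$. We show that $H_k(\{g\le\theta\})\ne0$.

If $k=j$, then
$$K\subset\{g\le\theta\}\subset\{f<1\},$$
and Lemma 6(ii) applies. Otherwise
$$K\subset\{g>\theta\}\subset\{f<1\}.$$
For small $\gamma>0$, the middle set deformation retracts onto the polyhedron $\{g\ge\theta+\gamma\}$, which contains $K$. Lemma 6(ii) gives $H_j(\{g>\theta\})\ne0$, and Alexander duality gives the claim.

Therefore $r^\star_{q_\theta}(f_w)\ge1-\theta$. Taking $\theta=0$ also gives $\rho_k(f_w,\varnothing)\ge1$.

The map $w\mapsto f_w$ is computable. An algorithm making either distinction in Theorem 3(b) would solve the word problem of $G$. □
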